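# More Is Never Worse: The Exact Price of Not Selecting Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced labels can get worse as more workers are hired, which is one reason to keep only a few top-ranked workers. We ask whether a better aggregation rule can remove this effect, so that accuracy never falls when a worker is added, whatever the unknown reliabilities. It can, and we determine the cost. With $L$ classes and only a ranking of workers who are no worse than random, such a rule attains the error exponent of an oracle that knows every reliability but loses each worker with probability $1/L$. No such rule does uniformly better. This follows from a complete description of the exponents that can be attained on homogeneous crowds. Control questions remove the cost. For weak crowds, the exact number needed is two for binary labels and one otherwise. On any compact range of reliabilities, finitely many suffice, even if worse-than-random workers must also do no harm.

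## 1 Introduction

A requester who collects labels from a crowd usually ranks the workers, hires the top $K$, and combines their answers by a weighted vote. Li and Liu (2015) observed that accuracy often rises with $K$ and then falls. They argued that added spammers must do damage unless they are identified perfectly, and they gave an algorithm for choosing where to stop hiring.

This suggests a different question: *is the downturn unavoidable, or is it a defect of the aggregation rule?* Call a rule *monotone* if hiring the next worker never raises its error, for any reliabilities at or above chance. Under a monotone rule, selection can save money but cannot improve accuracy. Always following the first worker is monotone, so the real question is how accurate a monotone rule can be.

We answer it in the one-coin model with $L$ classes. Our basic rule fills every vacant position in the ranking with a simulated spammer. A new hire then replaces a spammer, which cannot hurt. The difficulty is to keep an unlimited supply of simulated spammers from drowning out the real workers. The results are as follows.

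- One monotone rule matches the oracle exponent on every correctly ranked crowd, except that each worker is in effect absent with probability $1/L$ (Theorem 2).
- Two inequalities characterize all attainable exponents on homogeneous crowds (Theorem 3). They show that the loss of one worker in $L$ is optimal. If the rule is tuned to a single reliability near chance, the optimal relative loss is $1/L^2$ (Corollary 4).
- With $n$ control questions, a monotone rule can reach the full oracle exponent at some reliability if and only if $n>1/(L-1)$ (Theorem 5).
- With enough control questions, the full exponent is attained on any compact range of reliabilities by a rule that no worker, however unreliable, can harm (Theorem 6).

**Related work.** Feld and Grofman (1984) study when added members help a majority vote. Ben-Yashar and Paroush (2000) and Berend and Sapir (2005) prove that larger majorities are better when the committee is drawn at random. We require the guarantee for every fixed sequence of workers, and we optimize over all rules. Halpern et al. (2021) study worst-case aggregation from a ranking of a fixed committee. Berend and Kontorovich (2013) bound the error of votes with estimated weights. Gao et al. (2016) identify the unconstrained optimal exponent, which is our benchmark.

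Bousquet et al. (2022) make any learner monotone in the sample size by deliberately adding noise. Their data are identically distributed, and their additive loss of order $\sqrt{\log m/m}$ for $m$ examples does not preserve exponents. To our knowledge, the cost of monotonicity in workers of unknown and unequal reliability has not been studied.

Three tools are borrowed. Averaging a test over simulated future data is stochastic curtailment (Lan et al., 1982; Koning and van Meer, 2025). Square-root likelihood bounds with a prior go back at least to Barron and Cover (1991). Weighting likelihoods by target exponents, and comparing hypotheses in pairs, follow Feder and Merhav (2002) and Tuncel (2005).

**Outline.** Section 2 defines the model and Section 3 states the results. Section 4 evaluates them numerically, Section 5 discusses the assumptions, and Section 6 concludes. Proofs are in the supplementary material.

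## 2 Background and problem setting

An item has a label $y$, uniform on $[L]$, where $L\ge2$. Put $\kappa=1/(L-1)$. Workers $1,2,\dots$ are hired in a fixed order. A worker of reliability $w$ gives an answer $z$ with law

$$p_{w,y}(z)=\begin{cases}w,& z=y,\\ \kappa(1-w),& z\ne y.\end{cases}$$

She also answers $n\ge0$ control questions, separate from any used to fix the order, and gets $c\sim\mathrm{Bin}(n,w)$ of them right. For $n\geq1$ write $\hat w=c/n$. Given $y$, all answers are independent.

Her *record* $o=(c,z)$ has law $P_{w,y}$, with expectation $\mathbb E_{w,y}$. A *spammer* has $w=1/L$. Her law $U$ has full support and does not depend on $y$. Let $\ell_{w,y}=P_{w,y}/U$.

A *rule* produces, for every $k$, a possibly randomized guess of $y$ from $o_1,\dots,o_k$. Let $e_k(w_1,\dots,w_k)$ be its error probability. We are interested in the inequality

$$e_{k+1}(w_1,\dots,w_k,u)\le e_k(w_1,\dots,w_k)\qquad\text{for all }k.\tag{1}$$

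The rule is

- *spammer-proof* if (1) holds for $u=1/L$ and all $w_i\ge1/L$;
- *monotone* if (1) holds for all $u,w_i\ge1/L$;
- *strongly monotone* if (1) holds for all $u,w_i\in[0,1]$.

Our impossibility results assume only the weakest of these properties.

The *exponent* of a rule at $w\in(1/L,1)$ is

$$R(w)=\liminf_{k\to\infty}-\tfrac1k\log e_k(w,\dots,w).$$

Define

$$b(w)=\sum_z\sqrt{p_{w,1}(z)\,p_{w,2}(z)},\qquad C(w)=-\log b(w),\qquad \Lambda(w)=\log\frac{w}{\kappa(1-w)}.$$

An oracle that knows the reliabilities votes with weights $\Lambda(w_i)$ and has error at most $(L-1)\prod_i b(w_i)$. By Chernoff's theorem, every rule has $R\le C$. Majority voting attains $C$, but it is not spammer-proof.

The corresponding quantities for monotone rules will be

$$\beta(w)=\Big(\sum_z\sqrt{p_{w,1}(z)/L}\Big)^2=\frac1L+\frac{L-1}{L}\,b(w),\qquad J(w)=-\log\beta(w).\tag{2}$$

The identity follows by expanding the square.

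## 3 Monotone aggregation and its price

Let $A_1,\dots,A_L$ be *scores*: functions of an infinite sequence of records that are positive and finite $U^\infty$-almost surely.

> **Algorithm 1: Padded voting**
>
> 1. **Input:** the records $o_1,\dots,o_K$ of the hired workers, in order.
> 2. Draw $o_{K+1},o_{K+2},\dots$ independently from $U$.
> 3. Compute $A_y=A_y(o_1,o_2,\dots)$ for each label $y$.
> 4. **Output:** the label $y$ with probability $A_y/\sum_xA_x$.

**Lemma 1.** *Algorithm 1 is spammer-proof. Suppose $n=0$ and each $A_y$ is a nondecreasing function of the indicators $\mathbb I\{z_i=y\}$. Then the error is nonincreasing in each $w_i$, and the rule is monotone.*

It remains to choose the scores. For $n=0$, let $\pi$ be a prior on countably many finite sequences $u$ with entries in $[1/L,1)$, and set

$$A_y=\sum_u\pi(u)\prod_{i\le|u|}\sqrt{\ell_{u_i,y}(z_i)/\beta(u_i)}.\tag{3}$$

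**Theorem 2.** *Algorithm 1 with the scores (3) is monotone. Let $k\le K$ and $w_1,\dots,w_K\ge1/L$. If $u$ has length $k$ and $u_i\le w_i$ for all $i\le k$, then*

$$e_K(w_1,\dots,w_K)\le\frac{L-1}{\pi(u)}\prod_{i\le k}\beta(u_i).\tag{4}$$

*There is one prior, depending only on $L$, such that whenever $w_1\ge\dots\ge w_k$,*

$$e_K(w_1,\dots,w_K)\le\exp\Big(-H+O_L\big(\sqrt H\log(k+1)+\log^2(k+1)\big)\Big),\qquad H=\sum_{i\le k}J(w_i).\tag{5}$$

*In particular, this rule has $R\ge J$.*

**Remark.** (i) By (2), $e^{-H}=\mathbb E\prod_{i\in S}b(w_i)$, where $S$ omits each of the $k$ workers independently with probability $1/L$. This is the sense in which one worker in $L$ is lost.

(ii) The theorem covers the procedure of ranking by a qualifying exam. Suppose the reliabilities are drawn independently from an unknown distribution on $[1/L,1]$. Given the exam scores, the answers follow the one-coin model with each $w_i$ replaced by its posterior mean. These means are correctly ordered, because one more right answer tilts the posterior by the increasing function $w/(1-w)$.

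(iii) If at most $M$ workers can ever be hired, sequences longer than $M$ can be deleted from (3). Only $M-K$ spammers are then simulated.

The next theorem describes all attainable exponents.

**Theorem 3.** *Let $n\ge0$, let $W\subseteq(1/L,1)$ be nonempty, and let $\rho:W\to(0,\infty)$ be any function. Put $g_{w,y}=e^{\rho(w)}\ell_{w,y}$. A spammer-proof rule with $R\ge\rho$ on $W$ exists if and only if, for every ordered pair $(w,v)\in W^2$, some $s\in(0,1)$ satisfies*

$$\mathbb E_U\big[g_{w,1}^{1-s}\,g_{v,2}^{s}\big]\le1\qquad\text{and}\qquad\mathbb E_U\big[g_{v,2}^{s}\big]\le1.\tag{6}$$

*If $n=0$, the rule can be chosen monotone.*

**Remark.** The rule must distinguish a short crowd that favours label 1, followed by spammers, from a long crowd that favours label 2. The first inequality concerns the positions the two crowds share. The second concerns the remaining positions.

To state the consequences, define

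$$\psi_w(s)=-\log\sum_zp_{w,1}(z)^{1-s}p_{w,2}(z)^s,\qquad \chi_w(s)=-\frac1s\log\sum_z\frac{(Lp_{w,1}(z))^s}{L}.$$

Thus $\psi_w(\frac12)=C(w)$ and $\chi_w(\frac12)=J(w)$.

**Corollary 4.**

*(a) Let $n=0$. If a spammer-proof rule has $R(w)>J(w)$ at even one $w$, then $\limsup_{v\downarrow1/L}R(v)/J(v)<1$. Hence no rule improves on $J$ without falling below it elsewhere, and*

$$\max_{\text{monotone rules}}\ \liminf_{v\downarrow1/L}\frac{R(v)}{C(v)}=1-\frac1L.$$

*(b) At a single $w$, the largest exponent of a spammer-proof rule is*

$$R_n^*(w)=\max_{0<s<1}\min\{\psi_w(s),\,(n+1)\chi_w(s)\}.$$

*For $n=0$ a monotone rule attains it. It equals $C(w)$ if and only if $(n+1)J(w)\ge C(w)$. Moreover,*

$$\lim_{w\downarrow1/L}\frac{R_0^*(w)}{C(w)}=1-\frac1{L^2},\qquad \lim_{w\uparrow1}\frac{R_n^*(w)}{C(w)}=0\quad\text{for each fixed }n.$$

*(c) If $n\ge\kappa/b(w_1)^2$, one spammer-proof rule has $R=C$ on all of $(1/L,w_1]$.*

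So spammers can be made harmless, at no cost in the exponent, without being identified. Monotonicity is harder. A worker slightly above chance does better on the control questions than a spammer, and the extra trust she gains could outweigh the value of her answer. The last two theorems overcome this.

**Theorem 5.** *A monotone rule with $R(w)=C(w)$ for some $w\in(1/L,1)$ exists if and only if $n>1/(L-1)$. In that case there are $w_0>1/L$ and a single monotone rule with $R=C$ on $(1/L,w_0]$.*

**Theorem 6.** *For every compact interval $W\subset(1/L,1)$ there are $n_0$ and $B_0$ such that, for every $n\ge n_0$, some strongly monotone rule satisfies*

$$e_k(w,\dots,w)\le B_0\,b(w)^k\qquad\text{for all }w\in W\text{ and }k\ge1.$$

**Remark.** The rule of Theorem 6 uses no padding. It updates a probability vector so that the mass on the true label is a submartingale under every reliability. It then uses the slack in this constraint to track majority voting. By Corollary 4(b), $n_0$ must diverge as the right end of $W$ approaches $1$.

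## 4 Numerical illustration

The table evaluates the formulas for binary labels. The third column is the fraction of the oracle exponent kept by the rule of Theorem 2. The fourth is the best fraction for a monotone rule tuned to $w$, without control questions.

| $w$ | $C(w)$ | $J/C$ | $R_0^*/C$ | least $n$ with $R_n^*=C$ |
|---|---|---|---|---|
| 0.60 | 0.020 | 0.50 | 0.75 | 2 |
| 0.80 | 0.223 | 0.47 | 0.73 | 2 |
| 0.90 | 0.511 | 0.44 | 0.71 | 2 |
| 0.99 | 1.614 | 0.32 | 0.63 | 3 |

Li and Liu use $n=10$ control questions in their experiments. With that number, Corollary 4(c) gives one spammer-proof rule with the full exponent at every $w\in(0.5,0.974]$.

## 5 Discussion

*Why do the usual rules fail?* They treat workers symmetrically, and a symmetric spammer-proof rule is no better than guessing. To see this, shuffle $k$ workers among $m$ spammers. The likelihood ratio against $U^{k+m}$ is a U-statistic with a bounded kernel of mean one, so it tends to $1$ in $L^2$ as $m\to\infty$. Hence $e_k\ge\lim_m e_{k+m}=1-1/L$. The intuition of Li and Liu is therefore right for symmetric rules. Our rules escape it by using the hiring order.

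*Must small crowds be handicapped?* Yes. Let $n=0$, and suppose a spammer-proof rule always follows a lone worker. Then $e_1(1)=0$, so $e_k(1,1/L,\dots,1/L)=0$. The rule must therefore follow worker 1 in every crowd. Our results concern exponents, and we do not claim that these rules beat selection on small pools.

*What about workers below chance when the exam is short?* Ask one control question. If the worker fails it, replace her answer by a uniformly chosen different label. Her reliability becomes

$$w^2+\kappa(1-w)^2=\frac1L+\frac{(Lw-1)^2}{L(L-1)}\ge\frac1L,$$

where $(Lw-1)^2$ is the quantity summed in the selection score of Li and Liu. This turns any monotone rule for $n=0$ into a strongly monotone rule for $n=1$, at a further cost in the exponent.

## 6 Conclusion

More workers need never make an aggregated label worse. Without control questions, this guarantee costs one worker in $L$, and a finite exam removes the cost on any compact range of reliabilities. We have not determined the least $n_0$ in Theorem 6. It also remains open how the price changes for rules that, like EM, share information across many unlabeled items.

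# Supplementary Material

We use twice the fact that the exponent $R$ of any rule is continuous on $(1/L,1)$. This follows from

$$e_k(w,\dots,w)\le\Big(\max_o \frac{P_{w,1}(o)}{P_{v,1}(o)}\Big)^k e_k(v,\dots,v).$$

## Proof of Lemma 1: padding

Since $U$ has full support, the law of the padded sequence is absolutely continuous with respect to $U^\infty$. The rule is therefore well defined. Hiring a spammer does not change this law, so (1) holds with equality at $u=1/L$.

For the second claim, a worker of reliability $w'>w$ is obtained from one of reliability $w$ by overwriting her answer with the truth with probability $(w'-w)/(1-w)$. This cannot lower the score of the true label or raise any other score. So the error is nonincreasing in each reliability. Raising the last reliability from $1/L$ to $u$ gives (1). ∎

## Proof of Theorem 2: losing one worker in $L$

Each factor in (3) has mean one under $U$, so $\mathbb E_UA_y\le1$. Each factor is also positive and nondecreasing in $\mathbb I\{z_i=y\}$. By Lemma 1 the rule is monotone, and it suffices to prove (4) for the crowd $u$ followed by spammers.

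Let $y$ be the true label. Put $D=\prod_{i\le k}\ell_{u_i,y}(z_i)$ and $B=\prod_{i\le k}\beta(u_i)$. Since $A_y\ge\pi(u)\sqrt{D/B}$, the error is at most

$$\sum_{x\ne y}\mathbb E_U\Big[D\,\frac{A_x}{A_y}\Big]\le\frac{\sqrt B}{\pi(u)}\sum_{x\ne y}\mathbb E_U\big[\sqrt D\,A_x\big].$$

For one answer $z$, nondecreasing functions of $\mathbb I\{z=y\}$ and of $\mathbb I\{z=x\}$ have nonpositive covariance, because the two events are disjoint. Applying this at each position in each term of $A_x$ gives

$$\mathbb E_U[\sqrt DA_x]\le\mathbb E_U[\sqrt D]\;\mathbb E_U[A_x]\le\sqrt B.$$

This proves (4).

For (5), note that $J$ increases continuously from $0$ to $\log L$ on $[1/L,1]$. Define $\pi$ as follows. Choose integers $k,m\ge1$ with probability $1/[k(k+1)m(m+1)]$, and put $d=\lceil m\log(k+1)\rceil$. Then choose $u$ uniformly among the nonincreasing sequences of length $k$ with

$$J(u_i)\in\{0\}\cup\{e^{-j/m}\log L:1\le j\le d\}.$$

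There are at most $(k+1)^d$ such sequences.

Round each $J(w_i)$ down to this grid. Each value either keeps a fraction $e^{-1/m}\ge1-1/m$ of itself or loses at most $(\log L)/(k+1)$. Thus $\sum_iJ(u_i)\ge H-H/m-\log L$, and (4) gives

$$\log e_K\le-H+H/m+(d+2)\log(k+1)+2\log(m+1)+2\log L.$$

Taking $m=1+\lfloor\sqrt H/\log(k+1)\rfloor$ proves (5). ∎

## Proof of Theorem 3: the attainable exponents

**Necessity.** We use Chernoff's theorem in the following form. If $\mu,\nu$ are strictly positive measures on a finite set, not necessarily normalized, then

$$\lim_{m\to\infty}\frac1m\log\sum\min(\mu^{\otimes m},\nu^{\otimes m})=\min_{0\le s\le1}\log\sum\mu^{1-s}\nu^s.\tag{7}$$

Indeed, by the method of types the left side equals $\max_Q\min_s\sum Q\log(\mu^{1-s}\nu^s/Q)$, where $Q$ ranges over probability vectors. The minimax theorem then gives (7).

Fix $w,v\in W$. Let $f(s)$ and $h(s)$ be the logarithms of the two expectations in (6). Both are convex and continuous on $[0,1]$. For integers $a\ge1$ and $r\ge0$, take

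$$\mu=(e^{\rho(w)}P_{w,1})^{\otimes a}\otimes U^{\otimes r},\qquad \nu=(e^{\rho(v)}P_{v,2})^{\otimes(a+r)}.$$

In $\mu^{\otimes m}$, order the coordinates so that the $mr$ spammers come last. Let $\phi$ be the probability that the rule outputs label 1, as a function of $m(a+r)$ records. Spammer-proofness gives

$$\sum\mu^{\otimes m}(1-\phi)\le Le^{ma\rho(w)}e_{ma}(w,\dots,w)\le e^{o(m)}.$$

We also have

$$\sum\nu^{\otimes m}\phi\le Le^{m(a+r)\rho(v)}e_{m(a+r)}(v,\dots,v)\le e^{o(m)}.$$

The two left sides add up to at least $\sum\min(\mu^{\otimes m},\nu^{\otimes m})$. So (7) yields $\min_s[af(s)+rh(s)]\le0$.

By continuity, $\min_s[tf(s)+(1-t)h(s)]\le0$ for every $t\in[0,1]$. The minimax theorem now gives one $s$ with $f(s)\le0$ and $h(s)\le0$. It lies in $(0,1)$, because $f(0)=\rho(w)>0$ and $f(1)=\rho(v)>0$.

**Sufficiency.** Choose a countable set $W'\subseteq W$ over which the graph of $\rho$ is dense in the whole graph. Since $R$ is continuous, it suffices to obtain $R\ge\rho$ on $W'$.

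Fix a solution $s(w,v)$ of (6) for each pair. Choose nested finite sets $W_j$ with union $W'$, possibly empty at first. Let them grow so slowly that $|W_j|\le j$ and $s(w,v)\ge j^{-1/4}$ for all $w,v\in W_j$. Run Algorithm 1 with

$$A_y=\sum_{j\ge1}\sum_{v\in W_j}T_{j,v,y},\qquad T_{j,v,y}=e^{-\sqrt j}\prod_{i\le j}g_{v,y}(o_i).$$

With $s=s(v,v)$ we have

$$\mathbb E_U\min(1,T_{j,v,y})\le\mathbb E_UT_{j,v,y}^s\le e^{-j^{1/4}}.$$

These bounds are summable over $j$ and $v\in W_j$, so $A_y$ is almost surely finite. By Lemma 1 the rule is spammer-proof, and it is monotone if $n=0$.

Take $k$ workers of reliability $w\in W_k$, with true label $y$. The padded sequence has density $e^{-k\rho(w)}\prod_{i\le k}g_{w,y}(o_i)$ with respect to $U^\infty$. The error is at most

$$\sum_{x\ne y}\sum_j\sum_{v\in W_j}\mathbb E\min\big(1,\;T_{j,v,x}/T_{k,w,y}\big).$$

If $j\ge k$, use $\min(1,t)\le t^s$ with $s=s(w,v)\geq j^{-1/4}$. The summand is at most

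$$e^{\sqrt k-s\sqrt j-k\rho(w)}\big(\mathbb E_U[g_{w,y}^{1-s}g_{v,x}^s]\big)^k\big(\mathbb E_U[g_{v,x}^s]\big)^{j-k}\le e^{\sqrt k-j^{1/4}-k\rho(w)}.$$

If $j<k$, use $\min(1,t)\le t^{1-s}$ with $s=s(v,w)$. The summand is at most

$$e^{\sqrt k-k\rho(w)}\big(\mathbb E_U[g_{v,x}^{1-s}g_{w,y}^s]\big)^j\big(\mathbb E_U[g_{w,y}^s]\big)^{k-j}\le e^{\sqrt k-k\rho(w)}.$$

The total is at most $(L-1)\big(k^2+\sum_jje^{-j^{1/4}}\big)e^{\sqrt k-k\rho(w)}$. Hence $R(w)\ge\rho(w)$. ∎

## Proof of Corollary 4: the exact prices

Write $Lp_{w,y}(z)=1+\sigma X_y$, where $X_y$ is the indicator $\mathbb I\{z=y\}$ standardized under $U$. Then $\mathbb E_U[X_1X_2]=-\kappa$, and $\sigma\to0$ as $w\downarrow1/L$. Taylor expansion gives, uniformly in $s\in(0,1)$,

$$\psi_w(s)=s(1-s)(1+\kappa)\sigma^2+O(\sigma^3),\qquad\chi_w(s)=\tfrac12(1-s)\sigma^2+O(\sigma^3).\tag{8}$$

In particular $J\sim\sigma^2/4$ and $J/C\to1/(1+\kappa)=1-1/L$.

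**(a)** Suppose that $R(w)>J(w)$, and that $\liminf_m R(v_m)/J(v_m)\ge1$ for some sequence $v_m\downarrow1/L$. Theorem 3, with $\rho=R$ on $\{w,v_m\}$, supplies a value $s_m$ for the pair $(w,v_m)$.

The second inequality of (6) says that $R(v_m)\le\chi_{v_m}(s_m)$. By (8), a subsequence of $s_m$ therefore converges to some $s\le1/2$. Since $g_{v_m,2}\to1$, the first inequality becomes in the limit

$$R(w)\le\chi_w(1-s)\le\chi_w(1/2)=J(w).$$

The middle step holds because $\chi_w(s)=-\log\|\ell_{w,1}\|_{L^s(U)}$ is nonincreasing in $s$. This is a contradiction.

It follows that every spammer-proof rule has $\liminf_{v\downarrow1/L}R(v)/J(v)\le1$. Theorem 2 attains the value $1$.

**(b)** When $v=w$, the control questions cancel in the first expectation of (6) and contribute $n$ independent factors to the second. So (6) reads $\rho\le\psi_w(s)$ and $\rho\le(n+1)\chi_w(s)$, which gives the formula. The function $\psi_w$ is strictly concave and symmetric about $1/2$. Hence $R_n^*(w)=C(w)$ exactly when $(n+1)\chi_w(1/2)\ge C(w)$.

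By (8), as $w\downarrow1/L$,

$$\frac{R_0^*(w)}{\sigma^2}\to\max_s\min\Big\{s(1-s)(1+\kappa),\frac{1-s}2\Big\}=\frac{L+1}{4L},$$

with the maximum at $s=(L-1)/(2L)$. Dividing by $C/\sigma^2\to L/(4(L-1))$ gives $1-1/L^2$.

Finally, $p_{w,2}/p_{w,1}\ge e^{-\Lambda(w)}$ gives $\psi_w(s)\le s\Lambda(w)$. Keeping only the term $z=1$ gives $\chi_w(s)\le(\log L)/s$. Thus $R_n^*(w)^2\le(n+1)\Lambda(w)\log L$, whereas $C(w)\sim\Lambda(w)/2\to\infty$ as $w\uparrow1$.

**(c)** Write the unit vector $\sqrt{p_{w,y}}$ as $\cos\alpha_w\,\xi_0+\sin\alpha_w\,\xi_y$. Here $\xi_0$ is the constant unit vector, and $\xi_1,\dots,\xi_L$ are unit vectors orthogonal to it with pairwise inner products $-\kappa$. Then $b(w)=\cos^2\alpha_w-\kappa\sin^2\alpha_w$.

Let $w,v\in[1/L,w_1]$ and $t=\sin^2(\alpha_w-\alpha_v)$. We have

$$\begin{aligned}\Big(\mathbb E_U\sqrt{\ell_{w,1}\ell_{v,2}}\Big)^2&=(1-t)^n(\cos\alpha_w\cos\alpha_v-\kappa\sin\alpha_w\sin\alpha_v)^2\\&=(1-t)^n\big(b(w)b(v)+\kappa t\big)\le b(w)b(v).\end{aligned}$$

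The last step uses $(1-t)^n\le1/(1+nt)$ and $\kappa\le nb(w_1)^2\le nb(w)b(v)$. This is the first inequality of (6) for $\rho=C$ and $s=1/2$. The case $w=1/L$ is the second. ∎

## Proof of Theorem 5: the threshold number of control questions

If $n\le\kappa$, then either $n=0$, or $n=1$ and $L=2$. In the first case $\beta>b$. In the second, $\beta^2=(1+b)^2/4>b$. Either way $(n+1)J<C$, and Corollary 4(b) rules out $R(w)=C(w)$.

Now let $n>\kappa$. Choose $\gamma\in(0,\kappa)$ so close to $\kappa$ that $2\gamma-\gamma^2/n>\kappa$.

**The scores.** Put $X_y=\mathbb I\{z=y\}+\gamma\hat w\in[0,2]$, and define $w_\lambda$ by $\Lambda(w_\lambda)=2\lambda$. Set

$$G(\theta,\lambda)=\log\mathbb E_{w_\lambda,1}e^{\theta X_2-\lambda X_1},\qquad\nu(\lambda)=\int_0^\lambda G_1(t,t)\,dt,\qquad a_{\lambda,y}=e^{\lambda X_y-\nu(\lambda)}.$$

Subscripts on $G$ denote partial derivatives. Consider the function

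$$\theta\mapsto G(\theta,\lambda)-\nu(\theta)+\nu(\lambda).$$

It is stationary at $\theta=\lambda$, where its value is $\log b(w_\lambda)$. At $\theta=\lambda=0$ its second derivative is $-G_{12}(0,0)$.

Let $V=(L-1)/L^2$. Since $dw_\lambda/d\lambda=2V$ at $\lambda=0$,

$$G_{12}(0,0)=2V(\gamma-\kappa)-\mathrm{Cov}_U(X_1,X_2)=V\big(2\gamma-\kappa-\gamma^2/n\big)>0.$$

So for small enough $\lambda_0>0$ the function is concave in $\theta$ whenever $\theta,\lambda\in[0,\lambda_0]$. This gives

$$\mathbb E_{w_\lambda,1}[a_{\theta,2}/a_{\lambda,1}]\le b(w_\lambda)\qquad\text{for }\theta,\lambda\in[0,\lambda_0].\tag{9}$$

Shrink $\lambda_0$ so that also $\gamma e^{8\lambda_0}\le\kappa$. Let $\lambda_1,\lambda_2,\dots$ be dense in $(0,\lambda_0]$, and run Algorithm 1 with

$$A_y=\sum_{j,k\ge1}\frac{2^{-j}}{k(k+1)}\prod_{i\le k}a_{\lambda_j,y}(o_i).$$

Since $a_{0,y}=1$, the case $\lambda=0$ of (9) gives $\mathbb E_UA_y\le1$.

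**Accuracy.** Take $k$ workers of reliability $w=w_{\lambda_j}$. Divide any product in the score of a wrong label by the $(j,k)$ product in the score of the true label. By (9), including its cases $\theta=0$ and $\lambda=0$, each real worker contributes a factor of mean at most $b(w)$. Each simulated spammer contributes a factor of mean at most $1$. Thus

$$e_k(w,\dots,w)\le(L-1)2^jk(k+1)\,b(w)^k.$$

By continuity, $R=C$ on $(1/L,w_{\lambda_0}]$.

**Monotonicity.** Let the true label be 1, and fix all records except that of one worker. Then $A_y=h_y(X_y)$, where $h_y(t)$ is a positive combination of exponentials $e^{\lambda t}$ with $\lambda\in[0,\lambda_0]$. The rule is right with probability $\Phi(X_1,\dots,X_L)$, where

$$\Phi(t)=\frac{h_1(t_1)}{\sum_yh_y(t_y)}.$$

We have $\partial_1\Phi\ge0$, and $-\partial_y\Phi=h_1h_y'/(\sum_xh_x)^2$ for $y\ne1$. Each $h_y$ and each $h_y'$ varies by a factor of at most $e^{2\lambda_0}$ on $[0,2]$. So on $[0,2]^L$ the quantity $-\partial_y\Phi$ stays within a factor $e^{4\lambda_0}$ of its value $N_y$ at the origin.

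Changing the worker's answer from $y$ to $1$ therefore raises $\Phi$ by at least $e^{-4\lambda_0}N_y$. Raising her exam score by one lowers $\Phi$ by at most $(\gamma/n)e^{4\lambda_0}\sum_{y\ne1}N_y$. Differentiating in her reliability $u$, through her answer and her $n$ control questions, gives

$$\frac d{du}\mathbb E_{u,1}\Phi\ge\big(\kappa e^{-4\lambda_0}-\gamma e^{4\lambda_0}\big)\sum_{y\ne1}N_y\ge0.$$

The rule is spammer-proof by Lemma 1, so it is monotone. ∎

## Proof of Theorem 6: tracking majority voting safely

For $h\in\mathbb R^L$ put $\|h\|=\max_yh_y-\min_yh_y$, and let $\mathbf 1_z$ be the $z$th unit vector. All constants below depend only on $L$ and $W$.

**Step 1: an update for a known reliability.** Let $\tau$ be a smooth, odd, nondecreasing function with $0<\tau(x)/x\le1$ for $x\neq0$. Take it to be constant near $\pm\infty$ and equal to the identity near $\{0\}\cup\Lambda(W)$. Then $\mu=\frac23\tau\circ\Lambda$ extends smoothly to $[0,1]$. Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $1$ on $W$ and to $0$ near $1/L$.

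For $x\ne y$,

$$m(u):=\mathbb E_{u,y}\,e^{\mu(u)(\mathbb I\{z=x\}-\mathbb I\{z=y\})}=1-\big(e^{\mu(u)}-1\big)\big(ue^{-\mu(u)}-\kappa(1-u)\big).$$

On $[0,1]$, both bracketed factors have the sign of $u-1/L$, and each has a simple zero at $1/L$. Since $\zeta$ vanishes near $1/L$, there are $\varepsilon,\eta>0$ with

$$m(u)e^{\varepsilon\zeta(u)}\le1-\eta(u-1/L)^2\qquad\text{for all }u\in[0,1].$$

Given a positive probability vector $q$ and a vector $\delta$ with $\|\delta\|\le\varepsilon$, define

$$h(u,z)=\mu(u)\mathbf 1_z+\zeta(u)\delta,\qquad Q_y(u,z)=\frac{q_y}{\sum_xq_xe^{h_x(u,z)-h_y(u,z)}}.$$

Then $Q$ is a probability vector. Jensen's inequality gives

$$\mathbb E_{u,y}Q_y(u,z)\ge\frac{q_y}{1-\eta(u-1/L)^2(1-q_y)}\ge q_y+\eta(u-1/L)^2q_y(1-q_y).\tag{10}$$

**Step 2: replacing the reliability by the exam score.** We have $Q_x\asymp q_x$ and

$$\partial_uQ_y=Q_y\sum_{x\ne y}Q_x\,\partial_u(h_y-h_x).$$

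Hence the first three $u$-derivatives of $Q_y$ are $O(q_y(1-q_y))$, uniformly in $q$ and $\delta$.

Let $\mathcal B_nf(u)=\mathbb Ef(\mathrm{Bin}(n,u)/n)$ be the Bernstein operator. With $\Delta_{1/n}$ the forward difference of step $1/n$, its derivatives satisfy the standard formula

$$(\mathcal B_nf)^{(r)}(u)=\frac{n!}{(n-r)!}\,\mathbb E\big[\Delta_{1/n}^rf(\mathrm{Bin}(n-r,u)/n)\big].$$

It follows that $\|\mathcal B_nf-f\|_{C^2}=O(n^{-1/2})\max_{1\le r\le3}\|f^{(r)}\|_\infty$.

Let $S(u,z)$ be the first-order Taylor polynomial of $\mathcal B_nQ-Q$ at $u=1/L$. On seeing a worker's record, replace $q$ by

$$q'=Q(\hat w,z)-S(\hat w,z).$$

The coordinates of $S$ sum to zero, and $S_y=O(n^{-1/2}q_y)$. So for large $n$, $q'$ is a positive probability vector with

$$\|\log q'-\log q-h(\hat w,z)\|\le\varepsilon/2.\tag{11}$$

Since $S$ is affine in $u$, Taylor's theorem gives

$$\mathbb E_{u,y}[q'_y\mid z]=\mathcal B_nQ_y(u,z)-S_y(u,z)=Q_y(u,z)+O\big(n^{-1/2}(u-1/L)^2q_y(1-q_y)\big).$$

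By (10), for large $n$ we get $\mathbb E_{u,y}q'_y\ge q_y$ for every $y$ and every $u\in[0,1]$.

The rule starts from the uniform vector $q^0$, updates once per worker, and draws its output from $q^k$. It is strongly monotone however $\delta$ is chosen from the earlier records.

**Step 3: choosing $\delta$.** Put

$$N^k=\sum_{i\le k}\mathbf 1_{z_i},\qquad\bar w_k=\frac1k\sum_{i\le k}\hat w_i,\qquad D^k=\log q^k-\mu(\bar w_k)N^k,$$

with $D^0=\log q^0$. At step $k$ take $\delta=-\min(1,\varepsilon/\|D^{k-1}\|)\,D^{k-1}$. Then $\|D^{k-1}+\delta\|=(\|D^{k-1}\|-\varepsilon)_+$.

Suppose all workers have reliability $w\in W$. We have $\|N^{k-1}\|\le k-1$ and $(k-1)(\bar w_k-\bar w_{k-1})=\hat w_k-\bar w_k$. Also $\zeta(w)=1$, and $\mu,\zeta$ are Lipschitz. Together with (11), these facts give

$$\|D^k\|\le(\|D^{k-1}\|-\varepsilon)_++\varepsilon/2+Y_k,\qquad Y_k=B\big(|\hat w_k-w|+|\bar w_k-w|\big),$$

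for a constant $B$. By induction,

$$\|D^k\|\le M_k:=\varepsilon+\max_{0\le r\le k}\sum_{i=k-r+1}^k(Y_i-\varepsilon/2).$$

The variable $M_k$ depends only on the exam scores. We show that $\mathbb Ee^{M_k}$ is bounded.

Consider any $r\geq1$ consecutive indices. Independence, together with $e^{2Bx}\le1+e^{2B}x$ on $[0,1]$, gives

$$\mathbb E\exp\Big(2B\sum_i|\hat w_i-w|\Big)\le\exp\big(re^{2B}/\sqrt n\big).$$

Let $\sigma=\sum_ii^{-1/2}\le2\sqrt r$. Jensen's inequality with weights $i^{-1/2}/\sigma$, followed by Hoeffding's lemma, gives

$$\mathbb E\exp\Big(2B\sum_i|\bar w_i-w|\Big)\le\max_i\mathbb E\,e^{2B\sigma\sqrt i\,|\bar w_i-w|}\le2e^{2B^2r/n}.$$

By Cauchy–Schwarz, $\mathbb E\exp\sum_iY_i\le\sqrt2\,e^{r\varepsilon/4}$ for large $n$. Therefore

$$\mathbb Ee^{M_k}\le\sqrt2\,e^\varepsilon\sum_{r\ge0}e^{-r\varepsilon/4}=:B_1.$$

**Step 4: the error.** Let $y$ be the true label, let $x\ne y$, and put $\Gamma=N^k_y-N^k_x$. Then

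$$q^k_x\le\min(1,\,q_x^k/q_y^k)\le\min\big(1,\,e^{M_k-\mu(\bar w_k)\Gamma}\big).$$

On the event $\mu(\bar w_k)\ge\Lambda(w)/2$, apply $\min(1,t)\le t^s$ with $s=\Lambda(w)/(2\mu(\bar w_k))\in(0,1]$. This gives

$$q^k_x\le e^{M_k}\,e^{-\Lambda(w)\Gamma/2}.$$

The two factors are independent, and the second has mean $b(w)^k$.

Since $\mu(w)=\frac23\Lambda(w)$, the complementary event forces $|\bar w_k-w|\ge\eta'$ for a constant $\eta'>0$. By Hoeffding's inequality its probability is at most $2e^{-2nk\eta'^2}$. For large $n$ this is at most $2b(w)^k$, uniformly on $W$. Hence

$$e_k(w,\dots,w)\le\big((L-1)B_1+2\big)\,b(w)^k.\qquad∎$$
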